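# Risk gains from model averaging at many fixed parameter values

Claude

*Autonomous unpublished manuscript*

**Abstract:** A model-averaged estimator can improve on the estimator from the largest model when the parameter is fixed at a value specified by a smaller model. We ask at how many fixed values a prescribed improvement can be obtained simultaneously. In Gaussian regression with one uncertain coefficient, scale the asymptotic risk to be 0 for the oracle and 1 for the largest model. We show that the set on which an estimator has risk at most $v$ must be countable if and only if $v<v_0$, where $v_0\approx0.4795$ is an explicit constant. The largest possible Hausdorff or packing dimension of this set is $(1+o(1))\log 4/\log(1/\eta)$ at $v=v_0+\eta$. At $v=1-\varepsilon$ it is
$$1-\frac{1+o(1)}{\log 2}\sqrt{\frac{2\varepsilon}{\log(1/\varepsilon)}}.$$
The upper bounds hold for all estimators. They are matched by model averages that lose nothing asymptotically at any fixed parameter. For a normal mean, these results are a sharp quantitative form of Le Cam's theorem on superefficiency.

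## Contents

1. Introduction
2. Averaging over many restricted models
3. Large gains and the countability threshold
4. Small gains and the gaps between models
5. An example with two intervals
6. Discussion and conclusions

## 1. Introduction

Restricted models are included in a model average in the hope that one of them is correct, so that variance can be reduced without bias. How well this works depends on how risk is assessed. When parameters may vary with the sample size, a gain at one point is offset by losses nearby, and consistent selection has unbounded normalized maximal risk; see [9], [14] and [19].

Chatterjee and Mukhopadhyay [7] argued for holding the parameters fixed. They studied a regression in which a coefficient $\beta$ may or may not vanish, and considered two estimators. The first is a Bayesian average whose weight concentrates on the restricted model when $\beta=0$. The second gives that model a limiting weight of one half, and so accepts a partial gain in efficiency. In both cases the asymptotic gain occurs at a single value of $\beta$.

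If fixed-parameter risk is the criterion, there is no evident reason to stop at one value. Every hypothesis $\beta=s$ is a restricted model, and any collection of them can be averaged. At how many values can a given fraction of the oracle's gain be secured, and how much more room is obtained by accepting a smaller fraction?

The classical answer is Le Cam's theorem that points of superefficiency form a Lebesgue null set; see [13], [2] and the history in [16]. This does not depend on the size of the gain. The best quantitative information known to us comes from two papers. To describe it, let $T_n$ estimate a normal mean $\theta$ from $n$ observations of unit variance, and consider the set where $\limsup nE_\theta(T_n-\theta)^2\le v$.

Vovk [17, Corollary 2] proved that, for each $c>0$, the inequality $\limsup P_\theta(|T_n-\theta|>cn^{-1/2})<\Phi(-c)$ holds at only countably many $\theta$. By Chebyshev's inequality, our set is countable when $v<\max_{c>0} c^2\Phi(-c)\approx0.166$. Le Cam's uncountable example, discussed in [17, Section 3.3], concerns a tail probability along a geometric sequence of sample sizes. Wu and Verdú [18] bounded the information dimension of a prior by the upper limit of its normalized Bayes risk. Together with Frostman's lemma, this shows that our set has Hausdorff dimension at most $v$.

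In the first part of this paper we find the exact threshold $v_0$ for countability, and the rate at which dimension appears above it. In the second part we show that a small gain $\varepsilon$ costs much more dimension than the amount $\varepsilon$ given by [18], and we find the cost with its exact constant. The main step is to determine how wide a gap in the parameter set must be before an estimator can exploit it.

Section 2 reduces the question to minimax problems for a normal mean. Sections 3 and 4 treat large and small gains. Section 5 illustrates the critical gap width, and Section 6 lists some remaining questions.

## 2. Averaging over many restricted models

We use the framework of [7]:
$$Y_t=\alpha x_{t1}+\beta x_{t2}+e_t,\qquad t=1,\dots,n. \tag{2.1}$$
The errors are independent $N(0,\sigma^2)$ with $\sigma$ known, and the target is $\alpha$. The design $\mathbf X=(X_1,X_2)$ is non-random, and $n^{-1}\mathbf X^T\mathbf X$ tends to a positive definite matrix with non-zero off-diagonal entry. We discard finitely many $n$ where necessary.

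Let $U$ be the unrestricted model, with least squares estimators $\hat\alpha(U)$ and $\hat\beta$. Let $\hat\alpha(s)$ be the least squares estimator under the restriction $\beta=s$. With $\gamma_n=\langle X_1,X_2\rangle/\|X_1\|^2$,
$$\hat\alpha(s)=\hat\alpha(0)-\gamma_ns,\qquad \hat\alpha(U)=\hat\alpha(0)-\gamma_n\hat\beta .$$
The statistics $\hat\alpha(0)\sim N(\alpha+\gamma_n\beta,\tau_n^2)$ and $\hat\beta\sim N(\beta,a_n^{-2})$ are independent and jointly sufficient. The known sequences $\gamma_n$, $n\tau_n^2$ and $a_n^2/n$ have finite non-zero limits.

For an arbitrary estimator sequence $T=(T_n)$, define the *relative risk*
$$r_n(\alpha,\beta)=\frac{E(T_n-\alpha)^2-\tau_n^2}{\gamma_n^2a_n^{-2}}. \tag{2.2}$$
It equals 0 for the oracle $\hat\alpha(\beta)$ and 1 for $\hat\alpha(U)$. For $0\le v<1$, put
$$G_v(T)=\{\beta:\ \limsup_{n} r_n(\alpha,\beta)\le v\ \text{ for every }\alpha\},\qquad D(v)=\sup_T\dim G_v(T).$$
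Here $\dim$ may be either Hausdorff or packing dimension. We prove lower bounds for the former and upper bounds for the latter, so all results hold for both.

Let $Z\sim N(0,1)$, and write $R(\theta,\delta)=E\{\delta(\theta+Z)-\theta\}^2$. An average of $\hat\alpha(U)$ and the $\hat\alpha(s)$, with weights depending on $\hat\beta$, has the form
$$T_n=\hat\alpha(0)-\gamma_na_n^{-1}\delta_n(a_n\hat\beta). \tag{2.3}$$
Here $\delta_n(x)$ is the corresponding average of $x$ and the points $a_ns$. By independence, $r_n(\alpha,\beta)=R(a_n\beta,\delta_n)$.

For a non-empty compact $K\subset\mathbb R$, let $\rho(K)=\inf_\delta\sup_{\theta\in K}R(\theta,\delta)$. This is translation invariant and increasing in $K$. Write $\varphi_s$ for the $N(0,s^2)$ density, $\varphi=\varphi_1$, and $I(f)=\int f'^2/f$. We use the following standard facts; see [5] and [11, Chapter 4].

* The Bayes risk of a prior $\lambda$ is $1-I(\lambda*\varphi)$. This is Brown's identity.
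* The value $\rho(K)$ is the largest Bayes risk of a prior on $K$. The posterior mean under a maximizing prior is minimax, and takes values in the convex hull of $K$.
* Convolution with a probability density does not increase $I$. The cosine-squared density on an interval of length $\ell$ is bounded by $2/\ell$ and has $I=4\pi^2/\ell^2$.

By rescaling the observation and adding independent noise, we also have
$$\rho(cK)\le c^2\rho(K)\qquad(c\ge1). \tag{2.4}$$
Throughout, $|A|$ is the Lebesgue measure of a set $A$, and $C$ is a constant that may change from line to line.

**Proposition 2.1.**

(a) *For any $T$ and any $w>v$, the set $G_v(T)$ is covered by countably many compact sets $F$, each satisfying $\rho(tF)\le w$ for all large real $t$.*

(b) *If $F$ is compact and $\limsup_{t\to\infty}\rho(tF)\le v$, there is an average of $\hat\alpha(U)$ and $\{\hat\alpha(s):s\in F\}$ with $\limsup r_n\le v$ for $\beta\in F$, and $r_n\to1$ for $\beta\notin F$.*

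*Proof.* (a) Fix $v<v'<w$. Take an integer $N$ and non-degenerate compact rational intervals $A,B$ with $|B|\sup_n|\gamma_n|\le|A|/2$, and let
$$F=\{\beta\in B:\ r_n(\alpha,\beta)\le v'\text{ for all }\alpha\in A,\ n\ge N\}.$$
Fatou's lemma shows that $r_n$ is lower semicontinuous, so $F$ is compact. If $\beta\in G_v(T)$, the closed sets $\{\alpha:\sup_{n\ge N}r_n(\alpha,\beta)\le v'\}$ cover $\mathbb R$. By Baire's theorem one of them contains an interval. Thus the sets $F$ cover $G_v(T)$.

Fix a non-empty $F$ and $n\ge N$. There is an interval $A_n$ of length $|A|/2$ with $A_n-\gamma_nB\subset A$. Give $\beta$ a least favourable prior on $F$. Independently, give $\mu=\alpha+\gamma_n\beta$ the cosine-squared prior on $A_n$. Then $\alpha\in A$, and $\mu$ and $\beta$ are independent a posteriori. The Bayes risk for $\alpha=\mu-\gamma_n\beta$ is therefore at least
$$\tau_n^2-16\pi^2|A|^{-2}\tau_n^4+\gamma_n^2a_n^{-2}\rho(a_nF).$$
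Hence $\rho(a_nF)\le v'+O(n^{-1})$. Since $a_n\to\infty$ and $a_{n+1}/a_n\to1$, (2.4) gives $\limsup_t\rho(tF)\le v'$.

(b) In (2.3), let $\delta_n(x)$ be the minimax posterior mean for $a_nF$ when $\operatorname{dist}(x,a_nF)\le a_n^{1/2}$, and let $\delta_n(x)=x$ otherwise. For $\beta\in F$,
$$r_n\le\rho(a_nF)+EZ^21\{|Z|>a_n^{1/2}\}.$$
For fixed $\beta\notin F$, the first case in the definition of $\delta_n$ has probability exponentially small in $n$, and the loss in that case is $O(n)$. So $r_n\to1$. $\square$

**Remark 2.1.** Proposition 2.1 also holds for estimating $\theta$ from $n$ independent $N(\theta,1)$ observations, with $r_n=nE_\theta(T_n-\theta)^2$ and $a_n=\sqrt n$. One simply omits $\alpha$ from the proof. Both of our theorems therefore apply to that problem.

We recall three facts from [8]. Packing dimension is countably stable. It lies between Hausdorff dimension and upper box dimension. The self-similar Cantor set made of two pieces of ratio $q<1/2$ has Hausdorff dimension $\log2/\log(1/q)$.

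Call a compact interval with both endpoints in $F$ an *$F$-interval*, allowing single points. Our upper bounds use a covering argument of the kind familiar for porous sets; compare [12].

**Proposition 2.2.** *Let $F$ be compact, $s>0$, $c_0<1$ and $M<\infty$. Suppose that for every sufficiently short $F$-interval $J$, the set $F\cap J$ is covered by at most $M$ $F$-intervals $J_i$ with $\sum|J_i|^s\le c_0|J|^s$. Then $F$ has upper box dimension at most $s$.*

*Proof.* Start with a finite cover of $F$ by sufficiently short $F$-intervals. Given $\ell>0$, repeatedly split every interval longer than $\ell$. Lengths decrease geometrically, so the process ends. The sum of $|J|^s$ over all generations is bounded independently of $\ell$. Thus $O(\ell^{-s})$ intervals are split, and the final cover has $O(\ell^{-s})$ members. $\square$

## 3. Large gains and the countability threshold

Under the prior with equal masses at $\pm m$, the posterior mean is $\delta_m(x)=m\tanh(mx)$. Its risk $R_m(\theta)=R(\theta,\delta_m)$ is even in $\theta$ and smooth in $(m,\theta)$. Integrating the posterior variance gives
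$$b(m):=R_m(m)=\rho(\{-m,m\})=m^2e^{-m^2/2}E\operatorname{sech}(mZ).$$
Define
$$v_0=\max_{m>0}b(m), \tag{3.1}$$
and let $m_0$ be a maximizer. Clearly $0<v_0\le2/e$. Numerically $m_0\approx1.23$ and $v_0\approx0.4795$; the proofs do not use these values.

As $b(\theta)$ is a Bayes risk, $R_m(\theta)\ge b(\theta)$ for $\theta>0$, with equality at $\theta=m$. Hence
$$R_m'(m)=b'(m). \tag{3.2}$$

We first show that a third point between $\pm m_0$ raises the minimax risk, and by how much.

**Proposition 3.1.** *There is an absolute constant $C$ such that, if $|y|\le m_0$, $\eta>0$ and $\rho(\{-m_0,y,m_0\})\le v_0+\eta$, then $m_0-|y|\le C\sqrt\eta$.*

*Proof.* Write $m=m_0$. We begin with a sign-change argument taken from Casella and Strawderman [6]. Stein's identity and $\delta_m''=-2\delta_m\delta_m'$ give $R_m'(\theta)=2Eg(\theta+Z)$, where
$$g(x)=x-\delta_m(x)-\{x+\delta_m(x)\}\delta_m'(x).$$
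Since $g$ is odd,
$$R_m'(\theta)=4e^{-\theta^2/2}\int_0^\infty g(x)\varphi(x)\sinh(\theta x)\,dx. \tag{3.3}$$
On $(0,\infty)$, both $\delta_m(x)/x$ and $\delta_m'(x)$ decrease strictly. So $g(x)/\{x+\delta_m(x)\}$ increases strictly.

By (3.2), $R_m'(m)=0$. The signed measure $g(x)\varphi(x)\sinh(mx)\,dx$ on $(0,\infty)$ thus has mass zero and exactly one change of sign, from negative to positive. Every integrable, strictly increasing function has positive integral against it.

Apply this to $-\sinh(\theta x)/\sinh(mx)$ for $0<\theta<m$, and to $x\coth(mx)$. By (3.3), we obtain $R_m'<0$ on $(0,m)$ and $R_m''(m)>0$. Consequently, for some $c>0$,
$$R_m(y)\ge v_0+c(m-|y|)^2\qquad(|y|\le m). \tag{3.4}$$

Now let $\delta$ be minimax on $\{-m,y,m\}$, with values in $[-m,m]$. Put
$$\Delta(\theta)=R(\theta,\delta)-R_m(\theta)=\int(\delta-\delta_m)(\delta+\delta_m-2\theta)\,\varphi(x-\theta)\,dx,$$
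and let $f(x)=\{\varphi(x-m)+\varphi(x+m)\}/2$. We have $\Delta(\pm m)\le\eta$ and
$$\tfrac12\{\Delta(m)+\Delta(-m)\}=\int(\delta-\delta_m)^2f .$$
Therefore $\int(\delta-\delta_m)^2f\le\eta$ and $\Delta(\pm m)\ge-\eta$.

For $|\theta|\le m$ we have $\varphi(x-\theta)\le Cf(x)$. Differentiating $\Delta$ and using the Cauchy–Schwarz inequality gives $|\Delta'|\le C\sqrt\eta$ on $[-m,m]$. With $z=m-|y|$, (3.4) now yields
$$v_0+\eta\ge R(y,\delta)\ge v_0+cz^2-\eta-C\sqrt\eta\,z.$$
This implies the result. $\square$

In the other direction, a sufficiently thin Cantor set is hardly more difficult than a pair of points.

**Proposition 3.2.** *There are absolute constants $q_0>0$ and $C$ with the following property. Let $0<d_{k+1}\le d_k/4$ for all $k$, and let $F=\{\sum_{k\ge1}\pm d_k\}$. If $0<q\le q_0$ and $d_{k+1}\le qd_k$ for all large $k$, then $\rho(tF)\le v_0+Cq^2$ for all large $t$.*

*Proof.* Take $q_0\le1/8$. For large $t$, let $k$ be the first index with $m:=td_k\le q^{-1/2}$. Put $\Gamma=td_{k-1}$, so that $\Gamma>q^{-1/2}$ and $m\le q\Gamma$. The centres $t\sum_{j<k}\pm d_j$ are at least $\Gamma$ apart. Each $\theta\in tF$ has the form $c\pm(m+z)$, where $c$ is a centre and $|z|\le2qm\le2\sqrt q$.

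Let $\hat c(x)$ be a centre nearest to $x$, and use the estimator $\hat c(x)+\delta_m(x-\hat c(x))$. If $\hat c(\theta+Z)\ne c$, then $|Z|\ge\Gamma/4\ge2m$, and the absolute error is at most $3m+2|Z|\le4|Z|$. The risk at $\theta$ is therefore at most
$$R_m(m+z)+16EZ^21\{|Z|\ge q^{-1/2}/4\}\le R_m(m+z)+Cq^2 .$$

We have $R_m(m+z)\le2z^2+2E\{\delta_m(m+z+Z)-m\}^2$. The expectation tends to zero as $m\to\infty$, uniformly for $|z|\le1$. So, if $q_0$ is small enough, there is an absolute $m_1$ such that $R_m(m+z)\le v_0$ whenever $m\ge m_1$. For $m\le m_1$, (3.2) and Taylor's theorem give
$$R_m(m+z)\le b(m+z)+Cz^2\le v_0+Cq^2. \qquad\square$$

**Theorem 3.1.**

(a) *If $v<v_0$, then $G_v(T)$ is countable for every estimator sequence $T$.*

(b) *There is a model average for which $G_{v_0}(T)$ is uncountable and $r_n\to1$ at all other values of $\beta$.*

(c) *We have $D(v_0)=0$ and, as $\eta\downarrow0$,*
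$$D(v_0+\eta)=(1+o(1))\frac{\log4}{\log(1/\eta)} .$$

*Proof.* (a) Take $v<w<v_0$ and a set $F$ from Proposition 2.1(a). If two points of $F$ are at distance $2m_0/t$, then $\rho(tF)\ge v_0$. This is impossible for large $t$, so $F$ is finite.

(b) Take $d_k=4^{-k^2}$. Proposition 3.2 applies with every small $q$, so $\limsup\rho(tF)\le v_0$. Now use Proposition 2.1(b).

(c) For the lower bound take $d_k=q^k$, where $Cq^2=\eta$ with the constant of Proposition 3.2. The set $F$ has dimension $\log2/\log(1/q)$, and Proposition 2.1(b) applies to it.

For the upper bound, take $F$ from Proposition 2.1(a) with $w=v_0+2\eta$. Map a short $F$-interval $J$ affinely onto $[-m_0,m_0]$. By Proposition 3.1, $F\cap J$ is covered by two $F$-intervals of length at most $C\sqrt\eta\,|J|$. Proposition 2.2 then gives, for small $\eta$,
$$D(v_0+\eta)\le\frac{\log2}{\log\{1/(C\sqrt\eta)\}} .$$
The two bounds agree asymptotically. Since $D$ is non-decreasing, $D(v_0)=0$. $\square$

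**Remark 3.1.** Part (a) chooses the sample size to match the distance between two parameter values. This idea is used by Vovk [17]. Part (b) shows that, under squared error loss, no argument using more than two values can give a larger threshold.

## 4. Small gains and the gaps between models

Bickel [4] and Levit [15] showed that
$$\rho([0,L])=1-\frac{4\pi^2+o(1)}{L^2}. \tag{4.1}$$
A gain of $\varepsilon$ is thus available on an interval of length about $2\pi/\sqrt\varepsilon$. We want the same gain on many such intervals at once, while leaving as little space as possible between them. The next two propositions show that the critical width of a gap is $2\pi/\sqrt{\log L}$.

In this section $\eta\in(0,1/2)$ is fixed, and constants may depend on it. The $o(1)$ terms in the propositions refer to $L\to\infty$ and are uniform in $K$.

**Proposition 4.1.** *Suppose that the compact set $K$ is contained in finitely many intervals of length at most $L$, any two of which are at distance at least*
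$$g=\frac{2\pi(1+\eta)}{\sqrt{\log L}} .$$
*Then $\rho(K)\le1-(4\pi^2-o(1))L^{-2}$.*

*Proof.* We start with a band-limited kernel of the type going back to Ingham [10]. Put $\omega=2\pi(1+\eta/2)$. The first Dirichlet eigenvalue of $(-\omega/2,\omega/2)$ is $\pi^2/\omega^2<1/4$. So there is a real, even, smooth $\chi$, compactly supported in this interval, with $4\int\chi'^2<\int\chi^2$.

Let $S$ be the inverse Fourier transform of $\chi$. By Plancherel's theorem, $(1-4t^2)S(t)^2$ has positive integral. Normalize it to have integral one and call it $k_0$. Then $k_0$ is a Schwartz function, $k_0(t)\le0$ for $|t|\ge1/2$, and $\hat k_0$ is supported in $[-\omega,\omega]$.

Define $\kappa$ by $\hat\kappa(\xi)=\hat k_0(g\xi)e^{\xi^2/2}$. Then $\int\kappa=1$ and
$$(\kappa*\varphi)(t)=g^{-1}k_0(t/g)\le0\qquad(|t|\ge g/2). \tag{4.2}$$
Fourier inversion gives
$$(1+t^4)|\kappa(t)|\le\int\big(|\hat\kappa|+|\hat\kappa^{(4)}|\big)\le Cg^{-5}e^{\omega^2/(2g^2)},$$
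and $e^{\omega^2/g^2}=L^{(1+\eta/2)^2/(1+\eta)^2}$. Therefore $\Lambda(t)=\int_{-\infty}^t\kappa-1\{t\ge0\}$ satisfies
$$|\Lambda(t)|\le B(1+|t|)^{-3},\qquad\text{where }B\ge1\text{ and }B^2=o(L). \tag{4.3}$$

For large $L$, every closed interval of length $L+1$ contains a point at distance at least $g/2$ from $K$. Choose such points $c_j$, $j\in\mathbb Z$, with $1\le c_{j+1}-c_j\le L+2$.

Let $\lambda$ be any prior on $K$, and put $f=\lambda*\varphi$ and $\psi=\sqrt f$. In the $L^2$ norm, $\|\psi\|=1$ and $I(f)=4\|\psi'\|^2$. Integration by parts gives
$$f(c_j)=\int\kappa(t)f(c_j+t)\,dt+\int\Lambda(t)f'(c_j+t)\,dt.$$
The first integral equals $\int(\kappa*\varphi)(\theta-c_j)\,d\lambda(\theta)$, which is non-positive by (4.2). Define the non-negative functions $P$ and $V$ by
$$P(t)^2=\sum_j\psi(c_j+t)^2,\qquad V(t)^2=\sum_j\psi'(c_j+t)^2 .$$
The sums converge because $\psi$ and $\psi'$ have Gaussian tails. Summing over $j$, we get
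$$P(0)^2\le2\int|\Lambda(t)|P(t)V(t)\,dt. \tag{4.4}$$

Since the $c_j$ are at least one unit apart, the Cauchy–Schwarz inequality gives
$$P(t)\le P(0)+(1+|t|)\|\psi'\|,\qquad \int_i^{i+1}V(t)\,dt\le\|\psi'\|\quad(i\in\mathbb Z).$$
With (4.3) and (4.4), these yield $P(0)^2\le CB\{P(0)+\|\psi'\|\}\|\psi'\|$. Hence $P(0)\le CB\|\psi'\|$.

Let $\psi_1$ interpolate $\psi$ linearly between the $c_j$. Then $\|\psi_1\|^2\le(L+2)P(0)^2$ and $\|\psi'-\psi_1'\|\le\|\psi'\|$. Apply Wirtinger's inequality to $\psi-\psi_1$ on each $[c_j,c_{j+1}]$. This gives
$$1\le\|\psi-\psi_1\|+\|\psi_1\|\le\Big(\frac{L+2}{\pi}+CB\sqrt{L+2}\Big)\|\psi'\|=(1+o(1))\frac L\pi\|\psi'\| .$$
Thus $I(\lambda*\varphi)\ge(4\pi^2-o(1))L^{-2}$ for every prior on $K$. Brown's identity completes the proof. $\square$

For the converse we must allow many small gaps, which might together act as one large gap. A *gap* of $K$ means a bounded component of $\mathbb R\setminus K$.

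**Proposition 4.2.** *Let $K\subset[0,L]$ be compact and contain $0$ and $L$. Let $H$ be the union of its gaps of length greater than $L^{-5}$. Put*
$$W=\log L,\qquad p=\frac{2\pi(1-\eta)}{\sqrt{\log L}} .$$
*Suppose that*

(i) $|H|\le\log L$, *and*

(ii) $|H\cap[t-W,t+W]|\le(1-\eta)p$ *for every $t$.*

*Then $\rho(K)\ge1-(4\pi^2+o(1))L^{-2}$.*

*Proof.* We construct a prior that nearly avoids $H$, but whose convolution with $\varphi$ is almost unaffected by this. The construction rests on the fact that a set of measure less than $p$ misses some translates of $p\mathbb Z$. Compare the extremal problem for trigonometric polynomials in [1].

For each $t$, let $A_t$ be the set of $y\in[0,p)$ such that $y+p\mathbb Z$ misses $H\cap[t-W,t+W]$. Put $\mu(t)=p^{-1}|H\cap[t-W,t+W]|$. The complement of $A_t$ in $[0,p)$ has measure at most $p\mu(t)\le(1-\eta)p$. Consider the $p$-periodic function
$$w_t(\theta)=\frac p{|A_t|}1\{\theta\in A_t+p\mathbb Z\}.$$
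It has mean one, is bounded by $1/\eta$, and vanishes on $H\cap[t-W,t+W]$. By integrating over the complement of $A_t$, we see that its Fourier coefficients satisfy
$$|c_k(t)|\le\mu(t)/\eta\qquad(k\ne0). \tag{4.5}$$

Let $q$ be the cosine-squared density on $[W,L-W]$. Put $\zeta^2=(1-\eta)/\eta$ and $\nu^2=1+\zeta^2$. Let $\lambda_0$ be the finite measure with density
$$\theta\longmapsto\int q(t)\varphi_\zeta(\theta-t)w_t(\theta)\,dt .$$
The product $\varphi_\zeta(\theta-t)\varphi(x-\theta)$ equals $\varphi_\nu(x-t)$ times a normal density in $\theta$, with mean $\eta t+(1-\eta)x$ and variance $1-\eta$. So, with $\Omega=2\pi/p$, the function $f=\lambda_0*\varphi$ is
$$f(x)=\int q(t)\varphi_\nu(x-t)\{1+\Delta_t(x)\}\,dt,$$
where
$$\Delta_t(x)=\sum_{k\ne0}c_k(t)\,e^{ik\Omega\{\eta t+(1-\eta)x\}}\,e^{-(1-\eta)k^2\Omega^2/2}.$$
By (4.5),
$$|\Delta_t|+|\Delta_t'|\le\Gamma\mu(t),\qquad\text{where}\quad\Gamma^2=C\Omega^2e^{-(1-\eta)\Omega^2}=O\big(L^{-1/(1-\eta)}\log L\big).$$

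Put $f_0=q*\varphi_\nu$. Then $f/f_0\to1$ uniformly, and in particular $\lambda_0$ has mass $1+o(1)$. Also,
$$|f'(x)-f_0'(x)|\le\Gamma\int q(t)\varphi_\nu(x-t)(1+|x-t|)\mu(t)\,dt.$$
We have $\mu\le1$ and $\int\mu=2W|H|/p$. The Cauchy–Schwarz inequality and (i) therefore give
$$\int\frac{(f'-f_0')^2}{f_0}\le C\Gamma^2\int q\mu^2\le\frac{C\Gamma^2W|H|}{Lp}=o(L^{-2}).$$
Since $I(f_0)\le I(q)=4\pi^2/(L-2W)^2$, Minkowski's inequality shows that $I(f)\le(4\pi^2+o(1))L^{-2}$. The functional $I$ is homogeneous of degree one. Hence the probability measure $\lambda$ proportional to $\lambda_0$ has Bayes risk at least $1-(4\pi^2+o(1))L^{-2}$.

It remains to compare this Bayes risk with $\rho(K)$. Let $\delta$ be minimax on $K$, with values in $[0,L]$. For $\theta\in[0,L]$,
$$|\partial_\theta R(\theta,\delta)|=\big|EZ\{\delta(\theta+Z)-\theta\}^2-2E\{\delta(\theta+Z)-\theta\}\big|\le L^2+2L .$$
Every point of $[0,L]\setminus H$ is within $L^{-5}$ of $K$. So $R(\theta,\delta)\le\rho(K)+O(L^{-3})$ on that set.

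For any other $\theta$, the inequality $q(t)w_t(\theta)>0$ forces $|\theta-t|>W$. Also $R(\theta,\delta)\le(L+|\theta-t|)^2$ for $t\in[0,L]$. These values of $\theta$ contribute at most
$$CE(L+\zeta|Z|)^21\{\zeta|Z|>\log L\}=o(L^{-2})$$
to $\int R(\theta,\delta)\,d\lambda(\theta)$. The Bayes risk of $\lambda$ is thus at most $\rho(K)+o(L^{-2})$. $\square$

We can now prove the main result of the paper.

**Theorem 4.1.** *As $\varepsilon\downarrow0$,*
$$D(1-\varepsilon)=1-\frac{1+o(1)}{\log2}\sqrt{\frac{2\varepsilon}{\log(1/\varepsilon)}} .$$
*This dimension is attained, up to the $o(1)$ term, by a model average for which $G_{1-\varepsilon}(T)$ is a self-similar Cantor set and $r_n\to1$ off that set.*

*Proof. Lower bound.* Put $L=2\pi(1-\eta)/\sqrt\varepsilon$ and $h=g/L$, with $g$ as in Proposition 4.1. Construct $F\subset[0,1]$ by repeatedly removing the open middle fraction $h$ of each interval.

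For $t>L$, consider the first stage at which the intervals in the construction of $tF$ have length at most $L$. Their parents are longer than $L$, so these intervals are separated by more than $hL=g$. For small $\varepsilon$, Proposition 4.1 gives $\rho(tF)\le1-\varepsilon$ for all $t>L$. By Proposition 2.1(b),
$$D(1-\varepsilon)\ge\frac{\log2}{\log\{2/(1-h)\}}=1-(1+o(1))\frac h{\log2},\qquad h=\frac{1+\eta}{1-\eta}\sqrt{\frac{\varepsilon}{\log L}} . \tag{4.6}$$

*Upper bound.* Now put $L=2\pi/\{(1-\eta)\sqrt\varepsilon\}$, take $p$ and $W$ from Proposition 4.2, and set
$$h=\frac{(1-\eta)p}{L},\qquad u=\frac{(1-\eta)h}{\log2},\qquad s=1-u .$$
Both $h$ and $u$ are of order $L^{-1}(\log L)^{-1/2}$.

Take $F$ from Proposition 2.1(a) with $v=1-\varepsilon$ and $w=1-(1-\eta)\varepsilon$. Map a sufficiently short $F$-interval $J$ affinely onto $[0,L]$, and let $K$ be the image of $F\cap J$. Then
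$$\rho(K)\le w=1-\frac{4\pi^2}{(1-\eta)L^2}.$$
If $\varepsilon$ is small, depending only on $\eta$, one of the two hypotheses of Proposition 4.2 must fail.

In each case we remove some gaps from $[0,L]$. The remaining pieces correspond to $F$-intervals covering $F\cap J$, and we write $x_i$ for their lengths divided by $L$. The set $H$ consists of at most $L^6$ gaps. For any $N$ of the pieces, Hölder's inequality gives
$$\sum x_i^s\le N^u\Big(\sum x_i\Big)^s. \tag{4.7}$$

Suppose (i) fails, and remove all of $H$. At most $L^7$ pieces remain. Since $uL\to0$,
$$\sum x_i^s\le L^{7u}\Big(1-\frac{\log L}{L}\Big)^s\le\exp\{(7u-s/L)\log L\}<1 .$$

Suppose (ii) fails at $t$, and remove the gaps in $H$ that meet $[t-W,t+W]$. Their total length exceeds $hL$. There remain two outer pieces and at most $L^6$ inner pieces. The inner pieces lie in $[t-W,t+W]$, so their total relative length $y$ is at most $2W/L$. Considering $y\ge L^{-2}$ and $y<L^{-2}$ separately shows that $y^s\le L^{2u}(y+L^{-2})$. Applying (4.7) to each of the two groups, we obtain
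$$\begin{aligned}\sum x_i^s&\le2^u(1-h-y)^s+L^{6u}y^s\\&\le2^u\{1-s(h+y)\}+L^{8u}(y+L^{-2})\\&=1+u\log2-h+O(L^{-2}\log^2L)\\&\le1-\eta h/2\end{aligned}$$
for small $\varepsilon$.

In both cases the bound is less than one and does not depend on $J$. Proposition 2.2 and countable stability give
$$D(1-\varepsilon)\le1-u=1-\frac{(1-\eta)^4}{\log2}\sqrt{\frac{\varepsilon}{\log L}} . \tag{4.8}$$
In both (4.6) and (4.8), $\log L\sim\frac12\log(1/\varepsilon)$. Let $\varepsilon\downarrow0$ and then $\eta\downarrow0$. $\square$

**Remark 4.1.** The bound obtained from [18] uses one prior and averages its Bayes risk over sample sizes. The information-theoretic treatment of superefficiency in [3] also accumulates risk over sample sizes. Proposition 4.2 instead builds a new prior for each location and scale. This is permissible because the risk bound holds at every point of $F$, and it accounts for the change from $\varepsilon$ to nearly $\sqrt\varepsilon$.

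## 5. An example with two intervals

The transition behind Theorem 4.1 is already visible with one gap. Let
$$K=[0,L]\cup[L+g,\,2L+g],\qquad g=c/\sqrt{\log L},$$
where $c>0$ is fixed. Then, as $L\to\infty$,
$$L^2\{1-\rho(K)\}\longrightarrow\begin{cases}\pi^2&\text{if }c<2\pi,\\4\pi^2&\text{if }c>2\pi.\end{cases}$$

Indeed, (4.1) and monotonicity place all limit points in $[\pi^2,4\pi^2]$. For $c>2\pi$, apply Proposition 4.1 with small $\eta$. For $c<2\pi$, apply Proposition 4.2 with small $\eta$ and with $2L+g$ in place of $L$.

The gap is a vanishing fraction of one standard error in both cases. Below the critical width it has no first-order effect on the attainable gain. Above that width it multiplies the gain by four, and each half is estimated as well, to this order, as if the other half were absent.

## 6. Discussion and conclusions

When parameters are held fixed, the size of a gain limits the size of the set on which it can be obtained. An estimator can secure more than the fraction $1-v_0\approx0.52$ of the oracle's gain at only countably many values of $\beta$. Exactly that fraction is available on an uncountable set, and every smaller fraction is available on a set of positive dimension. Our constructions use least favourable priors that change with $n$. They show what the criterion permits, and are not proposed for routine use.

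The bootstrap argument of [7] proceeds through asymptotic normality. That route is not available for the estimators constructed here. By [17, Corollary 2], an estimator based on $\hat\beta$ can have a centred normal limit with reduced variance at only countably many points. We have not studied resampling for these estimators.

We have determined $D$ asymptotically at both ends of $[v_0,1)$, but not at intermediate levels. We do not know whether it is continuous there, or whether its Hausdorff and packing versions coincide. The corresponding problem with several uncertain coefficients is also left open. Section 4 depends on the fact that a gap disconnects the line, so a different argument would be needed.
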